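\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newenvironment{pf}[1][Proof]{\par\noindent\emph{#1.} }{\hfill$\square$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calT}{\mathcal{T}}

\begin{document}

\title{Limits to smooth model reduction\\ for dominant systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On each compact $\omega$-limit set, a strictly $p$-dominant system on $\R^n$ is reproduced by a Lipschitz differential equation of order $p$. We show that the smoothness lost in this reduction cannot always be recovered by a change of coordinates that preserves time. For every $n\ge4$ and $r>2$ we construct a $C^\infty$ strictly $3$-dominant system on $\R^n$ whose flow on a compact $\omega$-limit set is not topologically conjugate to the flow on any compact invariant set of a $C^r$ system in $\R^3$. If the conjugacy is required to be H\"older continuous, the same flow has no $C^\infty$ model of any order below $n$. The obstruction lies in the timing of trajectories, which records every transient mode. The results do not cover $C^2$ models, or equivalences that reparametrize time.
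\end{abstract}

\section{Introduction}

A reduced model is useful to the extent that it can be analyzed. Normal forms, bifurcation theory and high-order integration all require several derivatives of the vector field. It is therefore natural to ask whether a smooth system with low-dimensional behavior has a \emph{smooth} low-dimensional model.

Dominance theory gives this question a precise setting. Forni and Sepulchre \cite[Theorem 2]{FS} prove that the flow of a strictly $p$-dominant system on a compact $\omega$-limit set is topologically equivalent to the flow on an invariant set of a Lipschitz system in $\R^p$. The equivalence in their proof is a linear projection, and it preserves time. It is well known that projected vector fields of this kind need not be $C^2$ \cite{CLS}. But that could be a defect of the coordinates. A nonlinear and nondifferentiable change of coordinates might remove it, as the Hartman--Grobman theorem does near a hyperbolic fixed point.

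This paper shows that the defect can be intrinsic. For each $r>2$ we construct a $C^\infty$ strictly $3$-dominant system with a limit set that no homeomorphism turns into a subsystem of a $C^r$ flow in $\R^3$. For H\"older changes of coordinates and $C^\infty$ models, we show that not a single state can be eliminated, however large the original order.

Our approach borrows from linear realization theory, where the number of exponentials in an impulse response bounds the order of every realization. We replace the impulse response by a quantity that does not depend on coordinates. A trajectory that leaves a periodic orbit and comes back acquires a time lag. When it leaves twice, the two excursions interact, and the interaction decays with their separation. In our example it is a sum of $n-1$ independent exponentials. Under suitable hyperbolicity, a smooth model of order $N$ supplies at most $N-1$. We do not assume that hyperbolicity: we derive it from entropy, together with either planar topology or H\"older continuity.

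A restriction throughout is that models must reproduce trajectories as functions of time. If time may be reparametrized, our limit set does have a smooth model of order three. What we bound is thus the reduction that is proved in \cite{FS}. The regularity attainable under mere orbit equivalence is left open.

Section \ref{sec:models} states the two theorems. The example is built in Section \ref{sec:example} and its time lags are analyzed in Section \ref{sec:timing}. Section \ref{sec:proofs} completes the proofs, and Section \ref{sec:lit} compares the results with earlier work.

\section{Reduced models of dominant systems}
\label{sec:models}

We consider systems $\dot x=f(x)$ on $\R^n$, with flow $\psi^t$ and Jacobian $\partial f$.

\begin{definition}[\cite{FS}]
The system is \emph{strictly $p$-dominant} if there exist $\lambda\ge0$, $\varepsilon_0>0$ and a constant symmetric matrix $P$ with $p$ negative and $n-p$ positive eigenvalues such that
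\begin{equation}
\label{eq:lmi}
\partial f(x)^TP+P\,\partial f(x)+2\lambda P\le-\varepsilon_0 I\qquad\forall x\in\R^n.
\end{equation}
\end{definition}

For noninteger $r$, a map is $C^r$ if its derivatives of order $\lfloor r\rfloor$ are locally H\"older with exponent $r-\lfloor r\rfloor$.

\begin{definition}
Let $\Omega$ be a compact invariant set. A \emph{$C^r$ model of order $N$} of $\Omega$ consists of a $C^r$ vector field $g$ on an open subset of $\R^N$, with flow $\varphi^t$, and a continuous injection $h$ of $\Omega$ into that subset, the \emph{encoder}, such that
$$h(\psi^t(x))=\varphi^t(h(x))\qquad\forall x\in\Omega,\ \forall t\in\R .$$
\end{definition}

Nothing is required of $g$ away from $h(\Omega)$. In particular, $h(\Omega)$ need not be attracting, isolated or hyperbolic. In this language, the proof of \cite[Theorem 2]{FS} provides a Lipschitz model of order $p$ with a linear encoder.

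\begin{theorem}
\label{thm:three}
For every $n\ge4$ and every $r>2$ there is a $C^\infty$ strictly $3$-dominant system on $\R^n$, with bounded forward solutions, that has a compact $\omega$-limit set $\Omega$ with no $C^r$ model of order $3$.
\end{theorem}

The theorem allows every encoder but keeps the order equal to the degree of dominance. The next result shows that additional states do not restore $C^\infty$ smoothness, provided that the encoder has some H\"older exponent.

\begin{theorem}
\label{thm:all}
The system and the set $\Omega$ in Theorem \ref{thm:three} can be chosen so that every $C^\infty$ model of $\Omega$ with a H\"older continuous encoder has order at least $n$.
\end{theorem}

The bound is attained by the system itself. With H\"older encoders, the same behavior thus needs three states in a Lipschitz model and $n$ states in a $C^\infty$ model.

\section{A $3$-dominant system with memory}
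\label{sec:example}

The example is a horseshoe that drives a bank of stable linear filters. The filters in turn modulate the speed of the flow. Dominance forces them to decay faster than the horseshoe flow contracts anywhere in $\R^3$. To reach every $r>2$, we must keep that contraction rate close to the entropy.

For $m=2M+1$, let $\mathcal S=\{-M,\dots,M\}^{\Z}$, with its usual metric and the shift $(\sigma w)_k=w_{k+1}$.

\begin{proposition}
\label{prop:example}
Let $n\ge4$ and $0<\varepsilon<1$. There exist an odd $m\ge3$, algebraically independent numbers
$$\theta_1,\dots,\theta_{n-1}\in(m^{-1-\varepsilon},1),$$
and a $C^\infty$ strictly $3$-dominant system on $\R^n$ with bounded forward solutions, having a compact $\omega$-limit set $\Omega$ and a compact invariant set $\Lambda\subset\Omega$ with the following properties.
\begin{enumerate}
\item On an open set containing $\Lambda$ there is a smooth circle-valued function $\vartheta$ with $\dot\vartheta>0$. Let $\Sigma=\{\vartheta=0\}$. A H\"older homeomorphism $\mathcal S\to\Lambda\cap\Sigma$ conjugates $\sigma$ to the return map.
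\item The return time of the point with code $w$ is
\begin{equation}
\label{eq:roof}
\tau(w)=T+w_0\Big(c_1\sum_{k\ge0}\theta_1^kw_k+\sum_{i=2}^{n-1}c_i\sum_{k\ge1}\theta_i^kw_{-k}\Big)
\end{equation}
with positive constants $T$ and $c_i$.
\item Every trajectory of $\Omega$ that stays close enough to $\Lambda$ for all $t\in\R$ lies in $\Lambda$.
\item Every point of $\Lambda\cap\Sigma$ lies on an arc of $\Omega\cap\Sigma$ of diameter at least $1$.
\end{enumerate}
\end{proposition}

\begin{pf}
We choose a small $\eta>0$, then a large $m$, then a large speed $V$. The letter $C$ denotes constants independent of all three. We say that a vector field \emph{has contraction at most $c$} if the symmetric part of its Jacobian is $\ge-cI$ everywhere.

Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and vanishes exactly on $[1,\infty)$. For $\xi=(u,s)\in\R^2$ and $D>0$ put $\chi_D(\xi)=\chi(\eta\log(|\xi|/D))$. Then
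\begin{equation}
\label{eq:cutoff}
|\partial^k\chi_D(\xi)|\le C\eta|\xi|^{-k},\qquad k=1,2 .
\end{equation}

\underline{A planar horseshoe.}
Let $Q_j=(8j,0)+[-1,1]^2$ for $|j|\le M$. Define an isotopy $W_t$, $0\le t\le t_0$, stationary near both ends, in two stages. First turn each disc of radius $2$ centered at $(8j,0)$ through $-\pi/2$, letting the angle decrease to zero at radius $3$. Then turn the disc $|\xi|\le8m$ through $\pi/2$, letting the angle decrease to zero at radius $16m$. The isotopy preserves area, and its net effect on $Q_j$ is the translation by $(-8j,8j)$.

Each twist is a translated or rescaled copy of a fixed one. So, for a large $t_0$ independent of $m$, the generator $e_t$ of $W_t$ has Jacobian of norm at most $1$. Put $e_t=0$ for $t\ge t_0$.

Let $\beta$ be a smooth $T$-periodic function with values in $[0,1]$, equal to $1$ on $[0,t_0]$, with $\int_0^T\beta=t_0+1$. Set $H=us\,(1-\beta(t)\chi_{100m}(\xi))$ and, for $0\le t\le T$,
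$$v(t,\xi)=\delta\xi+(\partial_sH,-\partial_uH)+e^{\delta t}e_t(e^{-\delta t}\xi).$$
This field extends smoothly and periodically in $t$. Choose $T$ and $\delta\in(0,\eta/T)$ so that
$$\theta_1=e^{-(T-t_0-1)-\delta T},\qquad\theta_2=e^{-(T-t_0-1)+\delta T}$$
are algebraically independent and lie in $(\frac1{40m},\frac1{20m})$. In particular $|T-\log m|\le C$.

The field $v$ has divergence $2\delta>0$. It is an autonomous linear saddle for $|\xi|\ge100m\,e^{1/\eta}$. It has contraction at most $1+C\eta$, by \eqref{eq:cutoff} and because $H$ vanishes wherever the twists act.

Trajectories that start in $Q_j$ stay in $|\xi|<100m$ for one period. Hence the period map on $Q_j$ is
\begin{equation}
\label{eq:horseshoe}
(u,s)\mapsto\big((u-8j)/\theta_1,\ \theta_2(s+8j)\big).
\end{equation}
The image of each square crosses all the squares horizontally. The points whose whole orbit stays in the squares form a horseshoe in their interior, with coding
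\begin{equation}
\label{eq:coding}
u=8\sum_{k\ge0}\theta_1^kw_k,\qquad s=8\sum_{k\ge1}\theta_2^kw_{-k}.
\end{equation}
Let $U$ be the union of the horizontal segments that cross a square and pass through a point of the horseshoe. The backward iterates of $U$ remain in the squares.

The point $(0,1)$ lies on the stable manifold of the fixed point $0$, and its backward trajectory escapes along the $s$-axis. Indeed, away from the twists the positive $s$-axis is invariant and $\dot s\le(\delta-1+\beta)s$. Thus $s(T)\ge1$ gives $s(t)\ge e^{\delta t}s(T)/\theta_2>16m\,e^{\delta t}$ on $[0,t_0]$. The trajectory misses the twists, and the estimate can be iterated.

\underline{Suspension in $\R^3$.}
Let $\rho=VT/2\pi$ and $D=Ve^{1/\eta}$. Use cylindrical coordinates with radius $\rho+u$, height $s$ and angle $2\pi\vartheta/T$. On $|\xi|\le2D$ define $f_0$ by
$$\dot\xi=v(\vartheta,\xi),\qquad\dot\vartheta=1 .$$
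Take $m$ so large that $T\ge4\pi e^{1/\eta}/\eta$, which gives $2D\le\eta\rho$. Then take $V\ge100m\,e^{1/\eta}$ so large that $|v|\le V+2|\xi|$ and $|\partial_\vartheta v|\le\eta V$.

The motion $\dot\vartheta=1$ is a rigid rotation and contributes nothing to the symmetric part of the Jacobian. Apart from the entries that come from $\partial_\xi v$, that symmetric part contains only
$$\frac{v_1}{\rho+u}\qquad\text{and}\qquad\frac{T\,\partial_\vartheta v}{4\pi(\rho+u)} ,$$
and both are bounded by $C\eta$. Moreover $|f_0|\le C|\xi|$ for $|\xi|\ge V$. By \eqref{eq:cutoff}, the field $f_1=\chi_Vf_0$, extended by zero, has contraction at most $1+C\eta$ on $\R^3$. It is a positive multiple of $f_0$ on the solid torus $\calT=\{|\xi|<D\}$. We regard $U$ as a subset of $\{\vartheta=0\}$.

\underline{One trajectory that accumulates on $U$.}
Call a \emph{passage} an orbit segment of $f_0$ whose interior lies in $\calT$ and which meets $\partial\calT$ transversally at both ends. Every point of $U$ is approached by passages. To see this, note first that by \eqref{eq:horseshoe} the forward iterates of any neighborhood of $(0,1)$ accumulate on all of $U$. So $U$ lies in the closure of the open set of points whose past leaves $\overline\calT$. Almost all of these points also leave $\overline\calT$ in the future, since $v$ expands area. Finally, $f_0$ is tangent to $\partial\calT$ only along four circles, whose orbits form a null set.

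Choose distinct passages $\Gamma_1,\Gamma_2,\dots$ whose distances to $U$ tend to zero and which accumulate on every point of $U$. Their durations tend to infinity, since the past of $U$ stays in a compact subset of $\calT$. By transversality, passages with nearby endpoints have nearly equal durations. Hence each endpoint of a $\Gamma_i$ is isolated among all the endpoints.

Join the exit of $\Gamma_i$ to the entry of $\Gamma_{i+1}$ by a smooth embedded arc $\gamma_i$ outside $\calT$. The arc leaves along $f_0$, travels on a torus $|\xi|=D+d_i$, and returns along $f_0$, with its corners rounded. We choose the arcs inductively, together with pairwise disjoint thin closed neighborhoods, each containing no other endpoint. This is possible because, for $d_i$ small, the earlier neighborhoods meet the $i$th torus in finitely many small disjoint discs.

In the neighborhood of $\gamma_i$ take a compactly supported smooth field that is nonzero and positively tangent along $\gamma_i$, and is a nonnegative multiple of $f_0$ in $\calT$. Add these fields to $f_1$ with positive weights that decrease fast enough for the sum to converge in $C^\infty$ and to have $C^1$ norm at most $\eta$. The resulting field $f_2$ has compact support, has contraction at most $1+C\eta$, and equals $f_0$ on $|\xi|\le V$. The curve $\Gamma_1\gamma_1\Gamma_2\gamma_2\cdots$ is one of its forward trajectories. Its $\omega$-limit set $\Omega_0$ contains $U$.

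\underline{Filters and speed modulation.}
Fix the last constant $C$, and a smooth $b\ge0$ supported in $(0,T)$ with $\int b=1$. Let $a:\R^3\to\R$ be smooth, compactly supported, and equal to $jb(\vartheta)$ during the first period of every trajectory that starts in $Q_j$. Consider the cascade
\begin{equation}
\label{eq:cascade}
\dot x=f_2(x),\qquad\dot z_i=-\nu_iz_i+a(x),\quad3\le i\le n-1,
\end{equation}
where $1+C\eta<\lambda<\nu_i<1+2C\eta$. Its forward solutions are bounded. Put $\theta_i=e^{-\nu_iT}$, and choose the $\nu_i$ so that $\theta_1,\dots,\theta_{n-1}$ are algebraically independent. All of them exceed $m^{-1-\varepsilon}$ if $\eta$ is small and $m$ is large.

For $P=\mathrm{diag}(-I_3,\varrho I_{n-3})$, the quadratic form on the left of \eqref{eq:lmi} is at most
$$-2(\lambda-1-C\eta)|\delta x|^2+2\varrho\sum_i\big(\delta z_i\,\partial a\,\delta x-(\nu_i-\lambda)\delta z_i^2\big).$$
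It is uniformly negative definite for small $\varrho>0$. So \eqref{eq:cascade} is strictly $3$-dominant.

The bounded complete solutions of \eqref{eq:cascade} lie on the continuous graph $z_i=\int_{-\infty}^0e^{\nu_it}a(x(t))\,dt$. The part $\Omega$ of this graph over $\Omega_0$ is therefore an $\omega$-limit set. Let $\Lambda$ be its part over the suspended horseshoe. On $\Lambda\cap\Sigma$, the coordinate $z_i$ is a positive multiple of $\sum_{k\ge1}\theta_i^kw_{-k}$.

Finally take a smooth compactly supported function $c(x,z)$ that equals $j\,(u+s+\sum_iz_i)\,b(\vartheta)$ during the first period of the trajectory with initial state $(u,s,z)$, for $(u,s)\in Q_j$ and $z$ in a large ball. Divide the vector field \eqref{eq:cascade} by $1+\kappa c$. For small $\kappa>0$ this preserves the orbits and the strict inequality \eqref{eq:lmi}. The return time on $\Lambda\cap\Sigma$ becomes $T+\kappa w_0(u+s+\sum_iz_i)$, which has the form \eqref{eq:roof} by \eqref{eq:coding}. Properties 1 and 3 follow from \eqref{eq:horseshoe}, and the lifts of the segments of $U$ give property 4.
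\end{pf}

\section{Timing analysis}
\label{sec:timing}

\subsection{Time lags of the example}

Let $q\in\mathcal S$ have period $\ell$. If $w$ differs from $q$ in finitely many places, its \emph{lag} is
\begin{equation}
\label{eq:lag}
L(w)=\sum_{k\in\Z}\big(\tau(\sigma^kw)-\tau(\sigma^kq)\big).
\end{equation}
An \emph{excursion} from $q$ is a sequence $y=q+d\in\mathcal S$ with $d\ne0$ finitely supported. For large $j$,
$$y^{(j)}=q+\sigma^{j\ell}d+\sigma^{-j\ell}d\in\mathcal S$$
performs the excursion twice, $2j$ periods apart.

\begin{proposition}
\label{prop:lag}
For every periodic $q$ and every excursion $y$ there are nonzero $A_1,\dots,A_{n-1}$ such that, for large $j$,
\begin{equation}
\label{eq:response}
L(y^{(j)})=2L(y)+\sum_{i=1}^{n-1}A_i\,\theta_i^{2\ell j}.
\end{equation}
\end{proposition}

\begin{pf}
By \eqref{eq:roof}, $L(w)$ is a linear form plus a quadratic form in $w-q$, both invariant under $\sigma^\ell$. The quadratic form couples two sites at distance $k\ge1$ with weight $J(k)=\sum_ic_i\theta_i^k$. Hence
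$$L(y^{(j)})-2L(y)=\sum_{k,k'}J(2\ell j+k'-k)\,d_kd_{k'}.$$
This is \eqref{eq:response} with $A_i=c_i\hat d(\theta_i)\hat d(1/\theta_i)$, where $\hat d(\zeta)=\sum_kd_k\zeta^k$. The Laurent polynomial $\hat d$ is nonzero and has integer coefficients, while $\theta_i$ is transcendental. So $A_i\ne0$.
\end{pf}

\subsection{Time lags of a model}

Every model has the same lags.

\begin{proposition}
\label{prop:section}
Let $(g,h)$ be a $C^r$ model of $\Omega$, $r>2$. There is a smooth hypersurface $S$, transverse to $g$, whose return map $G$ and return time $R$ are defined and $C^r$ near $X=S\cap h(\Lambda)$. A homeomorphism $\iota$, from a neighborhood of $\Lambda\cap\Sigma$ in $\Omega\cap\Sigma$ onto a neighborhood of $X$ in $h(\Omega)\cap S$, conjugates the return maps. It is H\"older if $h$ is. The sum \eqref{eq:lag} is unchanged when $\tau$ is replaced by $R\circ\iota$.
\end{proposition}

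\begin{pf}
We use Schwartzman's smoothing argument \cite{Sch}. Extend $\vartheta\circ h^{-1}$ continuously to a neighborhood of $h(\Lambda)$ in $\R^N$, and average it along $\varphi^t$ over a short time, using local lifts. The average has a continuous derivative along $g$, which is positive near $h(\Lambda)$. Mollification gives a smooth circle-valued function with the same property, uniformly close to $\vartheta\circ h^{-1}$. Let $S$ be its zero set.

Define $\iota(x)=\varphi^{t(x)}(h(x))$, where $t(x)$ is the short time that takes $h(x)$ to $S$. It is a $C^r$ function of $h(x)$. The inverse of $\iota$ is obtained in the same way from $h^{-1}$ and $\Sigma$. Since $h$ preserves time,
$$R\circ\iota=\tau+t\circ\sigma-t\qquad\text{on }\Lambda\cap\Sigma\simeq\mathcal S .$$
The last two terms telescope in \eqref{eq:lag}. The boundary terms vanish in the limit, because $t$ is uniformly continuous and $w$ is asymptotic to $q$ in both time directions.
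\end{pf}

From now on we identify sequences with points of $X$.

We recall the strong manifold theorem \cite{HPS}. Suppose that a compact invariant set of $G$ has a partially hyperbolic splitting $E^u\oplus E^c\oplus E^s$. This means that the splitting is continuous and invariant, and that $E^u$ is uniformly expanded and $E^s$ uniformly contracted, at rates that exceed those of $E^c$. Then its points have local strong unstable and stable manifolds, tangent to $E^u$ and $E^s$, which are locally invariant and uniformly $C^r$. A point lies on the local strong unstable manifold of $x$ if its backward orbit stays close to that of $x$ and approaches it at a uniform exponential rate exceeding the rates of $E^c$. If $E^c=0$, staying close suffices. The stable case is symmetric.

\begin{definition}
\label{def:regular}
An excursion $y$ from $q$ is \emph{regular with rate $\theta\in(0,1)$} in a model if:
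\begin{enumerate}
\item the closure of the $G$-orbit of $y$ has a partially hyperbolic splitting, possibly with $E^c=0$;
\item for some $\varkappa\in(0,1]$, the eigenvalues of $\partial G^\ell(q)$ have modulus in $[\varkappa,1/\varkappa]$ on $E^c$, below $\theta\varkappa$ on $E^s$, and above $1/(\theta\varkappa)$ on $E^u$;
\item $y$ lies on the strong stable and strong unstable manifolds of $q$ and, for large $j$, $y^{(j)}$ lies on the local strong unstable manifold of $G^{j\ell}y$ and on the local strong stable manifold of $G^{-j\ell}y$.
\end{enumerate}
\end{definition}

\subsection{A bound on the order}

\begin{proposition}
\label{prop:order}
Let $r>2$ be noninteger. If a $C^r$ model of order $N$ has an excursion that is regular with rate $\theta$, and
\begin{equation}
\label{eq:resolution}
\theta^r<\min_i\theta_i^{2\ell},
\end{equation}
then $N\ge n$.
\end{proposition}

\begin{pf}
Replace $G$ by $G^\ell$. Replace $R$ by its sum over $\ell$ steps, minus the value of that sum at $q$. Then $q$ is fixed, $R(q)=0$, and $L(y^{(j)})=\sum_{k\in\Z}R(G^ky^{(j)})$. Fix $\theta_0<\theta$ for which condition 2 still holds.

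\underline{A calculus of sequences.}
Let $\mathcal G$ be the multiplicative group generated by the $N-1$ eigenvalues of $\partial G(q)$. Call $\zeta\in\mathcal G$ \emph{admissible} if $|\zeta|\le\theta_0$. For $\alpha>0$, let $\calE_\alpha$ consist of the scalar or vector sequences
$$x_j=x_\infty+\sum c\,j^k\zeta^j+e_j ,$$
where the sum is finite, each $\zeta$ is admissible, and $e_j=O(\bar\theta^{\alpha j})$ for every $\bar\theta>\theta_0$. We call $x_j-e_j$ the \emph{principal part}. Below, $\bar\theta$ is an arbitrary number in $(\theta_0,1)$. We use two rules.

(R1) The sequence $\Phi(x_j)$ is in $\calE_\alpha$ if $x\in\calE_\alpha$ and $\Phi$ is analytic near $x_\infty$, or if $x\in\calE_{\max(\alpha,1)}$ and $\Phi$ is $C^\alpha$. This is Taylor's formula.

(R2) Let $x_{j+1}=\Phi(x_j,p_j)$, where $x$ converges, $p\in\calE_\alpha$, and $\Phi$ is $C^{\max(\alpha,2)}$. If the limit $A$ of $\partial_x\Phi$ has admissible eigenvalues, then $x\in\calE_\alpha$.

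To prove (R2), translate the limits to zero and write
$$x_{j+1}=Ax_j+\Psi(x_j,p_j),\qquad\partial_x\Psi=O(|x|+|p|).$$
Since $A$ has spectral radius at most $\theta_0$, we have $x\in\calE_{\min(\alpha,1)}$. Suppose $x\in\calE_{\alpha'}$ with $1\le\alpha'<\alpha$, and put $\alpha''=\min(\alpha'+1,\alpha)$. Replacing $x$ and $p$ by their principal parts changes $\Psi$ by $O(\bar\theta^{\alpha''j})$. So the forcing term is in $\calE_{\alpha''}$ by (R1).

Now solve the linear recurrence. The principal part of the forcing produces terms $cj^k\zeta^j$. For its remainder, sum the variation of constants formula from $+\infty$ on the eigenvalues of modulus greater than $\theta_0^{\alpha''}$, and from the initial index on the others. The homogeneous solutions are admissible terms, so $x\in\calE_{\alpha''}$. Finitely many such steps prove (R2).

\underline{Jets of the strong manifolds.}
Take $C^r$ coordinates $(a,b,c)\in E^u\times E^s\times E^c$ at $q$, in which its strong unstable manifold is the $a$-space and its strong stable manifold is the $b$-space. For large $j$, $G^jy=(0,b_j,0)$. The local strong unstable manifold of this point is a graph $(b,c)=\beta_j(a)$, and $\partial\beta_j(0)\to0$ by continuity of $E^u$. Define the lag accumulated in the past,
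$$\tau_j(a)=\sum_{k\ge1}R\big(G^{-k}(a,\beta_j(a))\big).$$
The $\beta_j$ are uniformly $C^r$ on a fixed ball. So are the $\tau_j$, because the derivatives of $G^{-k}$ along strong unstable manifolds, and the H\"older seminorm of the highest one, decay exponentially in $k$. We claim that
\begin{equation}
\label{eq:jets}
\big(\partial^k\beta_j(0),\partial^k\tau_j(0)\big)\in\calE_{r-k},\qquad0\le k\le\lfloor r\rfloor .
\end{equation}

Write $G=(G_a,G_{bc})$ and $g_j(a)=G_a(a,\beta_j(a))$, so that $g_j(0)=0$. Invariance gives
\begin{equation}
\label{eq:transform}
\begin{aligned}
\beta_{j+1}(g_j(a))&=G_{bc}(a,\beta_j(a)),\\
\tau_{j+1}(g_j(a))&=\tau_j(a)+R(a,\beta_j(a)).
\end{aligned}
\end{equation}
Rule (R2), applied on the strong stable manifold of $q$, gives $b_j\in\calE_r$. The increments $\tau_{j+1}(0)-\tau_j(0)=R(0,b_j,0)$ are then in $\calE_r$ with limit zero. Summing them proves \eqref{eq:jets} for $k=0$.

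For $k\ge1$, differentiate \eqref{eq:transform} $k$ times at $a=0$. The pair $x_j$ in \eqref{eq:jets} satisfies $x_{j+1}=\Phi(x_j,p_j)$, where $\Phi$ is rational and its only denominators come from inverting $\partial g_j(0)$. The vector $p_j$ lists the lower derivatives of $\beta_j$ and $\tau_j$ at $0$, and the derivatives of $G$ and $R$ of order at most $k$ at $(0,b_j,0)$. It is in $\calE_{r-k}$ by induction and (R1).

Write $\partial G(q)=\mathrm{diag}(A_u,B)$. The limit of $\partial_x\Phi$ is block triangular. Its diagonal blocks act on $k$-linear maps by
$$K\mapsto BK\circ(A_u^{-1})^{\otimes k},\qquad K\mapsto K\circ(A_u^{-1})^{\otimes k}.$$
Their eigenvalues are admissible by condition 2. The sequence $x_j$ converges: this is known for $\partial\beta_j(0)$, and every other unknown obeys an affine recurrence with convergent coefficients whose limit is stable. So (R2) proves \eqref{eq:jets}.

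The same argument for $G^{-1}$ applies to the local strong stable manifolds $(a,c)=\beta'_j(b)$ of $G^{-j}y$, and to the functions $\tau'_j(b)$ given on them by $\sum_{k\ge0}R\circ G^k$.

\underline{Matching the past and the future.}
By condition 3, the coordinates $a$ and $b$ of $y^{(j)}$ solve
\begin{equation}
\label{eq:match}
b=[\beta_j(a)]_b,\qquad a=[\beta'_j(b)]_a,
\end{equation}
where brackets select a component. Moreover $L(y^{(j)})=\tau_j(a)+\tau'_j(b)$.

We have $y^{(j)}\to q$. On a small fixed ball and for large $j$, both maps in \eqref{eq:match} have Lipschitz constant at most $1/2$, and their values at $0$ are $O(\bar\theta^j)$. Hence $|a|+|b|=O(\bar\theta^j)$.

Replace $\beta_j,\tau_j,\beta'_j,\tau'_j$ by their Taylor polynomials of degree $\lfloor r\rfloor$, and replace each coefficient by its principal part. On a ball of radius $O(\bar\theta^j)$ this changes each function by $O(\bar\theta^{rj})$. Indeed, by \eqref{eq:jets}, the error $O(\bar\theta^{(r-k)j})$ in a coefficient of degree $k$ is multiplied by $O(\bar\theta^{kj})$. The solution of \eqref{eq:match} and the lag therefore change by $O(\bar\theta^{rj})$.

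By the implicit function theorem, the modified lag is an analytic function of the coefficients near their limits. Principal parts belong to $\calE_r$, so (R1) gives
$$L(y^{(j)})\in\calE_r .$$

\underline{Counting exponentials.}
A finite sum of terms $cj^k\zeta^j$ that is $O(\theta^{rj})$ has, after collecting like terms, none with $|\zeta|>\theta^r$. Compare the last display with \eqref{eq:response} and use \eqref{eq:resolution}. It follows that $\theta_i^{2\ell}\in\mathcal G$ for every $i$. These $n-1$ numbers are multiplicatively independent, and $\mathcal G$ is an abelian group with $N-1$ generators. Hence $N\ge n$.
\end{pf}

\section{Proofs of Theorems \ref{thm:three} and \ref{thm:all}}
\label{sec:proofs}

It remains to find a regular excursion in an arbitrary model. We use two published results. By a \emph{horseshoe} we mean an infinite, transitive, locally maximal and totally disconnected hyperbolic set. Its periodic points are dense, and each of them has a homoclinic point in the horseshoe.

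The first result combines Ruelle's inequality \cite{Rue}, Katok's horseshoe theorem \cite{Kat}, \cite[Supplement]{KH}, and the existence of small $su$-quadrilaterals \cite[Section 2]{BCS}.

\begin{fact}
\label{fact:surface}
Let $G$ be a $C^2$ diffeomorphism between open subsets of a surface, and $\mu$ an ergodic invariant probability with compact support and entropy $H>0$. For every $\varepsilon'>0$, every neighborhood of the support contains a horseshoe $Y$ such that, for each $q\in Y$ of period $\ell$:
\begin{enumerate}
\item $\partial G^\ell(q)$ has one eigenvalue of modulus below $e^{-(H-\varepsilon')\ell}$ and one of modulus above $e^{(H-\varepsilon')\ell}$;
\item some open disc of diameter less than $\varepsilon'$ and of positive measure has its boundary in the union of the stable and unstable manifolds of the orbit of $q$.
\end{enumerate}
\end{fact}

The sources work on closed surfaces, but the constructions involve only orbits that stay arbitrarily close to the support. The disc is obtained by surrounding a typical point with four Pesin manifolds and approximating them with the inclination lemma.

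The second result is the matrix case of a theorem of Zou and Cao \cite{ZC}, applied over a full shift. It builds on the method of Kalinin \cite{Kal}.

\begin{fact}
\label{fact:cocycle}
Consider a H\"older cocycle of invertible matrices over $(\mathcal S,\sigma)$, and its Lyapunov exponents for the uniform Bernoulli measure. For every $\varepsilon'>0$ there is a horseshoe $Y\subset\mathcal S$ over which the cocycle has a continuous invariant splitting, with one bundle for each distinct exponent. The exponential growth rates on each bundle are uniformly within $\varepsilon'$ of that exponent.
\end{fact}

\begin{pf}[Proof of Theorem \ref{thm:three}]
We may assume $2<r<3$. Choose $\varepsilon>0$ such that
\begin{equation}
\label{eq:eps}
r(1-\varepsilon)>2(1+\varepsilon),
\end{equation}
and take the system of Proposition \ref{prop:example}. Suppose that $\Omega$ has a $C^r$ model of order $3$. Then $S$ is a surface. The uniform Bernoulli measure gives an ergodic measure $\mu$ on $X$ with entropy $\log m$.

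\underline{A horseshoe inside $X$.}
Property 4 of Proposition \ref{prop:example}, applied to short subarcs, and the uniform continuity of $\iota^{-1}$ near $X$ give $d_0>0$ such that every point of $X$ lies on an arc of $h(\Omega)\cap S$ of diameter at least $d_0$. Apply Fact \ref{fact:surface} in a small neighborhood of $X$, with $\varepsilon'<\min(d_0,\varepsilon\log m)$.

Let $q\in Y$ be periodic. The disc in Fact \ref{fact:surface} has positive measure, so it contains a point of $X$. The arc through that point is too large to stay in the disc, so it meets the boundary. Thus $h(\Omega)$ contains a point that converges to the periodic orbit of $q$ in forward or in backward time. Since $h(\Omega)$ is compact and invariant, $q\in h(\Omega)$.

Periodic points are dense in $Y$, so $Y\subset h(\Omega)$. Property 3 of Proposition \ref{prop:example} now gives $Y\subset X$.

\underline{The contradiction.}
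Take $q\in Y$ of period $\ell$, and $y\in Y\setminus\{q\}$ homoclinic to $q$ under $G^\ell$. The code of $y$ is an excursion from $q$. The backward orbit of $y^{(j)}$ stays uniformly close to that of $G^{j\ell}y$ for large $j$, by continuity of the coding. The same holds for the forward orbits of $y^{(j)}$ and $G^{-j\ell}y$.

Since $Y$ is hyperbolic, the excursion is regular, with $E^c=0$, $\varkappa=1$ and $\theta=m^{-(1-\varepsilon)\ell}$. By \eqref{eq:eps},
$$\theta^r<m^{-2(1+\varepsilon)\ell}<\min_i\theta_i^{2\ell}.$$
Proposition \ref{prop:order} gives $3\ge n$, a contradiction.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:all}]
Keep the same system, and consider a $C^\infty$ model of order $N$ with a H\"older encoder. The coding $\mathcal S\to X$ is H\"older. So there is $\gamma>0$ such that points whose codes agree on $[-k,k]$ are at distance $O(e^{-\gamma k})$. Since $X$ is totally disconnected, $TS$ has a smooth frame near $X$. In this frame $\partial G$ is a H\"older cocycle over the shift.

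By Ruelle's inequality the cocycle has positive and negative exponents. Let $\chi_*$ be the smallest absolute value of a nonzero exponent. Apply Fact \ref{fact:cocycle} with $\varepsilon'<\min(\gamma,\chi_*/4)$. Grouping the bundles by the sign of their exponent gives a partially hyperbolic splitting over $Y\subset X$. The rates on $E^c$ lie in $[-\varepsilon',\varepsilon']$.

Take $q\in Y$ of period $\ell$ and an excursion $y\in Y$. Condition 2 of Definition \ref{def:regular} holds with $\varkappa=e^{-\varepsilon'\ell}$ and $\theta=e^{-\chi_*\ell/2}$. The codes of $y^{(j)}$ and $G^{j\ell}y$ agree up to the index $j\ell-O(1)$. Hence
$$\mathrm{dist}\big(G^{-k}y^{(j)},G^{j\ell-k}y\big)=O(e^{-\gamma(j\ell+k)}),\qquad k\ge0 .$$
Because $\gamma>\varepsilon'$, this places $y^{(j)}$ on the local strong unstable manifold of $G^{j\ell}y$ for large $j$. The other assertions of condition 3 follow in the same way.

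The excursion is therefore regular. The model is $C^{r'}$ for every $r'$, and \eqref{eq:resolution} holds with a large noninteger $r'$ in place of $r$. Proposition \ref{prop:order} gives $N\ge n$.
\end{pf}

\begin{remark}
\label{rem:two}
The exponent $2$ cannot be lowered by an argument that uses only the flow on $\Lambda$, because $\Lambda$ has a $C^2$ model of order $3$. Since $\sum_k kJ(k)<\infty$, the function $\tau$ differs by a continuous coboundary from
$$\tilde\tau(w)=T+c_1w_0^2+\sum_{k\ge1}J(k)\,w_{-\lceil k/2\rceil}w_{\lfloor k/2\rfloor},$$
which is positive for small $\kappa$. If two codes agree on $[-j,j]$, the values of $\tilde\tau$ differ by $O(\theta_2^{2j})$, as $\theta_2$ is the largest $\theta_i$. Suspend the horseshoe \eqref{eq:horseshoe} with both ratios replaced by a number in $(\theta_2,\frac1{20m})$. On that horseshoe $\tilde\tau$ satisfies a H\"older condition of exponent greater than $2$. By Whitney's theorem it has a $C^2$ extension with vanishing first and second derivatives there. A $C^2$ change of speed realizes this extension as the return time.
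\end{remark}

\section{Connections with the literature}
\label{sec:lit}

\subsection{Dominance and inertial manifolds}

The reduction theorem of \cite{FS} descends from work of Smith \cite{Smi} and Sanchez \cite{San}. It is a finite-dimensional relative of the theory of inertial manifolds, surveyed in \cite{Zel}. Under the usual gap conditions such manifolds are $C^{1+\alpha}$ for a small $\alpha>0$. Chow, Lu and Sell \cite{CLS} show that they can fail to be $C^2$ for analytic equations. Kostianko and Zelik \cite{KZ} recover any finite smoothness by enlarging the dimension, when enough spectral gaps are available; see also \cite{NLSY}.

Those results concern the regularity of a manifold in the original state space. Theorem \ref{thm:three} concerns the flow up to an arbitrary homeomorphism, and Theorem \ref{thm:all} bounds what added dimensions can achieve in the $C^\infty$ class. We are not aware of earlier bounds of either kind for dominant systems. The counterexamples of Eden, Kalantarov and Zelik \cite{EKZ} are of a different nature: they are infinite-dimensional and violate the gap condition, whereas our example satisfies \eqref{eq:lmi} globally.

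\subsection{Unsmoothable dynamics}

Harrison \cite{Har} constructed surface diffeomorphisms of finite smoothness that are not conjugate to smoother ones. In our example the original system is $C^\infty$, and the obstruction appears only when states are removed. Turaev \cite{Tur} showed, in dimension at least four, that transverse modes can leave a trace on an attracting surface, in the form of infinitely many cycles near a homoclinic loop of codimension three. We also exploit such a trace, and positive entropy is what prevents a change of coordinates from absorbing it.

\subsection{Periods and multipliers}

The idea of recovering multipliers from the timing of orbits near a homoclinic orbit is not ours. It is central to the study of marked length spectra \cite{BDKL} and to the rigidity of Anosov flows \cite{GLR}. There the systems being compared are hyperbolic and have the same dimension. Here the model has a different dimension and no assumed hyperbolicity, and its smoothness sets the resolution \eqref{eq:resolution}. The use of small $su$-quadrilaterals to force an intersection is taken from \cite{BCS}. The return time \eqref{eq:roof} is the energy of a spin chain with exponential couplings, as in the Kac--Baker model \cite{Bak}.

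\section{Conclusion}

The transient modes of a dominant system add no dimension to its limit sets, but they can remain visible in the timing of its trajectories. We showed that this trace can rule out every $C^r$ model of order three, for any prescribed $r>2$. It can also rule out every $C^\infty$ model of reduced order with a H\"older encoder.

Several questions remain. We do not know whether a $C^2$ model of order $p$ always exists, and Remark \ref{rem:two} shows that a counterexample would need more than the lags used here. We do not know whether Theorem \ref{thm:all} holds for encoders that are merely continuous. The example is $C^\infty$ but not analytic, and we have not studied its perturbations. Finally, an obstruction that survives reparametrization of time would require a different invariant.

\begin{thebibliography}{99}

\bibitem{FS} F. Forni and R. Sepulchre, ``Differential dissipativity theory for dominance analysis,'' \emph{IEEE Trans. Automat. Control}, vol. 64, 2019. arXiv:1710.01721.

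\bibitem{CLS} S.-N. Chow, K. Lu, and G. R. Sell, ``Smoothness of inertial manifolds,'' \emph{J. Math. Anal. Appl.}, vol. 169, 1992.

\bibitem{Sch} S. Schwartzman, ``Asymptotic cycles,'' \emph{Ann. of Math.}, vol. 66, 1957.

\bibitem{HPS} M. W. Hirsch, C. C. Pugh, and M. Shub, \emph{Invariant Manifolds}, Lecture Notes in Math. 583. Springer, 1977.

\bibitem{Rue} D. Ruelle, ``An inequality for the entropy of differentiable maps,'' \emph{Bol. Soc. Brasil. Mat.}, vol. 9, 1978.

\bibitem{Kat} A. Katok, ``Lyapunov exponents, entropy and periodic orbits for diffeomorphisms,'' \emph{Publ. Math. IH\'ES}, vol. 51, 1980.

\bibitem{KH} A. Katok and B. Hasselblatt, \emph{Introduction to the Modern Theory of Dynamical Systems}, with a supplement by A. Katok and L. Mendoza. Cambridge Univ. Press, 1995.

\bibitem{BCS} J. Buzzi, S. Crovisier, and O. Sarig, ``Measures of maximal entropy for surface diffeomorphisms,'' \emph{Ann. of Math.}, vol. 195, 2022.

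\bibitem{ZC} R. Zou and Y. Cao, ``Horseshoes and Lyapunov exponents for Banach cocycles over non-uniformly hyperbolic systems,'' \emph{Ergodic Theory Dynam. Systems}, 2024.

\bibitem{Kal} B. Kalinin, ``Liv\v{s}ic theorem for matrix cocycles,'' \emph{Ann. of Math.}, vol. 173, 2011.

\bibitem{Smi} R. A. Smith, ``Existence of periodic orbits of autonomous ordinary differential equations,'' \emph{Proc. Roy. Soc. Edinburgh Sect. A}, vol. 85, 1980.

\bibitem{San} L. A. Sanchez, ``Cones of rank 2 and the Poincar\'e--Bendixson property for a new class of monotone systems,'' \emph{J. Differential Equations}, vol. 246, 2009.

\bibitem{Zel} S. Zelik, ``Inertial manifolds and finite-dimensional reduction for dissipative PDEs,'' arXiv:1303.4457.

\bibitem{KZ} A. Kostianko and S. Zelik, ``Smooth extensions for inertial manifolds of semilinear parabolic equations,'' \emph{Anal. PDE}, vol. 17, 2024.

\bibitem{NLSY} Z. Niu, X. Li, C. Sun, and X. Yang, ``Smoothness of inertial manifold for the Burgers equation,'' arXiv:2604.21226.

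\bibitem{EKZ} A. Eden, V. Kalantarov, and S. Zelik, ``Counterexamples to the regularity of Ma\~n\'e projections and global attractors,'' arXiv:1108.0217.

\bibitem{Har} J. Harrison, ``Unsmoothable diffeomorphisms,'' \emph{Ann. of Math.}, vol. 102, 1975.

\bibitem{Tur} D. V. Turaev, ``An example of a resonant homoclinic loop of infinite cyclicity,'' \emph{Mosc. Math. J.}, vol. 5, pp. 283--293, 2005.

\bibitem{BDKL} P. B\'alint, J. De Simoi, V. Kaloshin, and M. Leguil, ``Marked length spectrum, homoclinic orbits and the geometry of open dispersing billiards,'' \emph{Comm. Math. Phys.}, vol. 374, 2020.

\bibitem{GLR} A. Gogolev, M. Leguil, and F. Rodriguez Hertz, ``Smooth rigidity for 3-dimensional dissipative Anosov flows,'' preprint.

\bibitem{Bak} G. A. Baker, Jr., ``One-dimensional order-disorder model which approaches a second-order phase transition,'' \emph{Phys. Rev.}, vol. 122, 1961.

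\end{thebibliography}

\end{document}
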